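\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xspl}{\mathbf{X}}
\newcommand{\Yspl}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RNN}{R^{\mathrm{NN}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}

\title{Fast Regression Forces Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor regression is known to converge quickly on data of low intrinsic dimension. We prove a converse. On any bounded separable metric space, and for any training and test marginals, if some regressor learns Lipschitz functions at a polynomial rate, then $k$-NN regression with a local choice of $k$ attains the same rate, with no logarithmic loss. The competing regressor may be designed for the given space and marginals. The result follows from one inequality: the error of $k$-NN at sample size $n$ is at most an absolute constant times the sum of the minimax errors at sample sizes $2n,4n,8n,\dots$

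The inequality identifies the dimensions that govern regression. The minimax squared error is $O(n^{-2/(2+d)})$ if and only if the $m$-means cost of the marginal is $O(m^{-2/d})$. At almost every query, the best possible exponent is determined by the upper pointwise dimension there. We also show that the inequality is sharp, both for $k$-NN and for every other regressor that works from distances to the query.
\end{abstract}

\section{Introduction}
We determine exactly when Lipschitz regression escapes the curse of dimension, and we show that in all such cases $k$-nearest neighbor ($k$-NN) regression achieves the best exponent. In $\mathbb{R}^D$, the squared error of any regressor is of order at least $n^{-2/(2+D)}$ in the worst case \cite{Stone}. For many methods, the ambient dimension $D$ in the rate can be replaced by an intrinsic dimension $d$ of the data \cite{KP,BL,KD,K11}. Our starting point is the work of Kpotufe \cite{K11}. He showed that a local choice of $k$ attains the rate $n^{-2/(2+d)}$, up to logarithms, near any point where the marginal is doubling with dimension $d$. He also showed that no regressor does better when every ball of radius $r$ has mass of order $r^d$.

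These results make low dimension a sufficient condition for fast rates. Is it necessary? A marginal might look high-dimensional when we measure the masses of its balls, and still be easy for a regressor that exploits some other structure. At a given sample size this does happen. On a sphere of diameter $1$ in $\mathbb{R}^D$, nearest neighbors stay at constant distance until $n$ is exponential in $D$. Yet every $1$-Lipschitz function has variance $O(1/D)$, so the plain average of the labels is already accurate.

We show that this effect cannot change a polynomial rate of convergence. Let $R_n$ be the minimax root mean squared error for \emph{fixed and known} training and test marginals. Let $\RNN_n$ be the worst-case error of a $k$-NN rule that knows neither. Our main result is that, for a separable metric space of diameter at most $1$,
\begin{equation}\label{eq:main}
R_n\;\le\;\RNN_n\;\le\;750\,\paren{R_{2n}+R_{4n}+R_{8n}+\cdots}.
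\end{equation}
There is no doubling, density, VC or ambient dimension assumption. When $R_n$ decays polynomially the series is geometric, and $k$-NN attains the same rate.

Three further results build on this. First, the global minimax exponent of every marginal is given by its \emph{quantization dimension}. Second, the best exponent at almost every query is given by the \emph{upper pointwise dimension}, and a single target function witnesses the lower bound at almost all queries at once. Third, the series in (\ref{eq:main}) is needed: there are spaces on which every distance-based regressor pays all of it.

\subsection{Discussion}
A minimax lower bound is usually proved by placing bumps of unknown sign on disjoint balls \cite{Stone,GKKW,K11}. In high dimension, disjoint balls of a given radius may hold an exponentially small fraction of the mass. The argument then loses a factor exponential in the dimension, and without a dimension bound it gives nothing. We cannot assume such a bound, since low dimension is what we want to conclude.

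We instead take the bumps from a facility location problem. Each candidate center carries a cone and a price, and we choose centers to maximize the integral of the upper envelope of their cones minus their total price. The parts of the chosen cones that rise above all the others are disjoint bumps. By optimality, each bump is worth at least its price. At any one price level the bumps may be small. However, as prices fall to zero, the gains telescope to the full $k$-NN error bound, and the bumps become harder to detect. This produces the series in (\ref{eq:main}).

\paragraph{Earlier work.}
Rates for nearest neighbor rules in general metric spaces are given in \cite{CD,GW,GPWW}. For different training and test marginals, \cite{KM,PMW,Z} prove minimax rates over classes of pairs of marginals, so their lower bounds may choose the pair. For a given doubling design on $[0,1]$, \cite{SZ} obtains matching local rates in terms of a ``spread function'', which up to a logarithm is the radius $h_n$ below. Minimax rates can also be expressed through the $L^2$ entropy of the function class \cite{YB}. This leaves open how that entropy relates to the geometry of the data, and whether local averaging suffices. In infinite dimension, polynomial rates are ruled out for a class of product measures in \cite{AMP}, and \cite{Liu} finds the sharp logarithmic rates for Gaussian and uniform products. We know of no earlier lower bound that matches the polynomial rates of $k$-NN for arbitrary marginals on an arbitrary metric space.

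Several of our tools come from elsewhere. The rule for choosing $k$ is a simplified form of the rule in \cite{K11}, and we claim no novelty for its upper bound (Lemma~\ref{lem:upper}). The link between radii such as $h_n$ and facility location costs (Lemma~\ref{lem:quant}) is due to \cite{MP,BCIS}. Gaps between the best and second best center appear in the random partitions of \cite{MPX}, and a loss linear in the doubling dimension is familiar from padded partitions \cite{GKL}. Adding bumps over all scales to obtain one hard function follows \cite[Chapter 3]{GKKW}. The main new ingredient is Lemma~\ref{lem:core}.

\section{Setup}
Throughout, $(\X,\rho)$ is a separable metric space of diameter at most $1$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. We observe $n$ i.i.d.\ pairs $(\Xspl,\Yspl)=\{(X_i,Y_i)\}_{i=1}^n$ with $X_i\sim\mu$, and queries are drawn from $\nu$. Both $\mu$ and $\nu$ are arbitrary Borel probability measures, and $\norm{\cdot}$ is the norm of $L^2(\nu)$. The usual setting is $\nu=\mu$. Other choices of $\nu$ cover covariate shift, and the error on a neighborhood of a point.

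\subsection{Regression function and noise}
Let $\F$ be the class of $1$-Lipschitz functions $\X\to\mathbb{R}$. We assume $Y_i=f(X_i)+\xi_i$, where $f\in\F$ and the $\xi_i$ are independent $\mathcal N(0,1)$ variables, independent of $\Xspl$. A \emph{regressor} $f_n$ is any jointly measurable function of the sample and the query. It may depend on $\rho$, $\mu$ and $\nu$. Define
$$\err(f_n,f)=\paren{\E\norm{f_n-f}^2}^{1/2},\qquad R_n=\inf_{f_n}\sup_{f\in\F}\err(f_n,f).$$
Since samples can be discarded, $R_n$ is nonincreasing.

The normalizations are for convenience. With Lipschitz constant $\lambda$, noise level $\sigma$ and diameter $\Delta$, rescaling gives (\ref{eq:main}) with an extra factor $\max\{1,\lambda\Delta/\sigma\}$. H\"older classes of order $\alpha\le1$ correspond to the metric $\rho^\alpha$. On an unbounded space, the metric $\min\{\rho,1\}$ gives the $1$-Lipschitz functions of oscillation at most $1$.

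\subsection{The $k$-NN regression estimate}
Order the sample by distance to $x$, breaking ties by index. Let $r_{k,n}(x)$ be the $k$th smallest distance, and let $f_{n,k}(x)$ be the average of the first $k$ labels. As in \cite{K11}, we choose $k$ to balance variance against squared bias.
\begin{quote}
{\bf Choice of $k$:} at the query $x$, use the largest $k\le n$ such that $r_{k,n}^2(x)\le 1/k$.
\end{quote}
The value $k=1$ always qualifies. From now on $f_{n,k}$ denotes the estimate with this choice, and $\RNN_n=\sup_{f\in\F}\err(f_{n,k},f)$. The population version of the selected radius is
$$h_n(x)=\max\left\{r\in(0,1]:\ n\,r^2\mu(B(x,r))\le1\right\}.$$

\subsection{Notions of dimension}
We use two classical notions. Both are defined for every $\mu$, and neither is assumed finite. The first is global, and measures how well $\mu$ can be clustered \cite{GL}.

\begin{definition}
The {\bf $m$-means cost} of $\mu$ is $q_m^2=\inf\int\rho(x,T)^2\,d\mu(x)$, where the infimum is over nonempty $T\subset\X$ with $\abs{T}\le m$. The {\bf quantization dimension} of $\mu$ (upper, of order two) is
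$$d(\mu)=\inf\{d>0:\ q_m=O(m^{-1/d})\}\in[0,\infty].$$
\end{definition}

The second is local.

\begin{definition}
The {\bf upper pointwise dimension} of $\mu$ at $x$ is
$$d(x)=\limsup_{r\to0}\frac{\ln\mu(B(x,r))}{\ln r}\in[0,\infty],$$
with $d(x)=\infty$ outside the support of $\mu$.
\end{definition}

If $\mu(B(x,r))=\Theta(r^d)$ uniformly in $x$, both dimensions equal $d$. The local homogeneity condition of \cite{K11} with exponent $d$ implies $d(x)\le d$ at points of the support. Unlike doubling conditions, the two definitions never compare the masses of balls at neighboring radii.

\section{Overview of results}

\subsection{An inverse inequality for $k$-NN}
Our main theorem has the form of Bernstein's inverse theorems in approximation theory \cite{DL}: good performance at all larger sample sizes forces regularity, here of the marginals.

\begin{theorem}\label{theo:main}
For every $(\X,\rho)$, all $\mu$ and $\nu$, and every $n\ge1$,
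$$R_n\le\RNN_n\le3\norm{h_n}\le750\sum_{j\ge1}R_{2^jn}.$$
If in addition $\X$ has doubling dimension at most $D$, meaning that every ball is covered by $2^D$ balls of half its radius, then $\RNN_n\le7000\,(D+1)R_n$.
\end{theorem}

In particular, suppose $R_m\le A\,m^{-1/(2+d)}$ for all $m\ge n$, where $d\ge0$. Summing the series gives
\begin{equation}\label{eq:poly}
\RNN_n\le1100\,(2+d)\,A\,n^{-1/(2+d)}.
\end{equation}
The loss depends on the exponent alone. We may even let the competitor's constant depend on the target function.

\begin{corollary}\label{cor:rates}
For every $a>0$ the following are equivalent.
\begin{enumerate}[(i)]
\item Some sequence of regressors has $\err(f_n,f)=O(n^{-a})$ for each fixed $f\in\F$.
\item $R_n=O(n^{-a})$.
\item $\RNN_n=O(n^{-a})$.
\item $\norm{h_n}=O(n^{-a})$.
\end{enumerate}
Statements (ii)--(iv) are also equivalent with $\Theta$ in place of $O$.
\end{corollary}

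\subsection{Minimax rates for an arbitrary marginal}
We can now say which marginals behave like $d$-dimensional ones.

\begin{theorem}\label{theo:global}
Let $\nu=\mu$ and $d>0$. Then
$$R_n^2=O\paren{n^{-2/(2+d)}}\quad\Longleftrightarrow\quad q_m^2=O\paren{m^{-2/d}},$$
and the same holds with $\Theta$ on both sides. Consequently, for every $\mu$,
$$\sup\{a\ge0:\ R_n=O(n^{-a})\}=\frac1{2+d(\mu)}.$$
\end{theorem}

Thus a polynomial rate is possible if and only if $d(\mu)<\infty$. The rate in \cite[Theorem 2]{K11} is the special case in which all balls of radius $r$ have mass $\Theta(r^d)$.

\subsection{Optimal local rates at almost every $x$}
At a single query, a regressor can beat $k$-NN by a lucky guess. The next theorem shows that, for a typical target, no regressor has a better exponent on a set of queries of positive mass. Write $e_x(f_n,f)=(\E\abs{f_n(x)-f(x)}^2)^{1/2}$.

\begin{theorem}\label{theo:local}
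Let $\mu$ and $\nu$ be arbitrary.
\begin{enumerate}[(a)]
\item For every $f\in\F$, every $x$, and every $a<1/(2+d(x))$, we have $e_x(f_{n,k},f)=O(n^{-a})$.
\item There is a random function $f\in\F$, whose law depends only on $\rho$, $\mu$ and $\nu$, with the following property. For any sequence of regressors $(f_n)$, with probability one over $f$, for $\nu$-almost every $x$,
$$\limsup_{n\to\infty}\ n^{a}\,e_x(f_n,f)=\infty\qquad\text{for all } a>\frac1{2+d(x)}.$$
\end{enumerate}
\end{theorem}

\subsection{Sharpness for distance-based regressors}
Call a regressor \emph{distance-based} if it depends on the query $x$ only through $\rho(x,X_1),\dots,\rho(x,X_n)$. It may depend on the sample and on $\mu$ in any way. Examples are $k$-NN, smoothing and ridge regression with a radial kernel, and the usual Lipschitz extension formulas.

\begin{theorem}\label{theo:sharp}
In each case below there are a space $(\X,\rho)$, a marginal $\mu=\nu$, and one function $f\in\F$ such that the stated bounds hold for all distance-based regressors $f_n$.
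\begin{enumerate}[(a)]
\item Given $d\in\{4,8,12,\dots\}$: for all large $n$, $R_n\le\frac{12}{d}n^{-1/(2+d)}$ and $\err(f_n,f)\ge\frac1{32}n^{-1/(2+d)}$.
\item Given $b>0$: $R_n=O((\ln n)^{-1-b})$ and $\err(f_n,f)=\Omega((\ln n)^{-b})$.
\item Given any sequence $\epsilon_n\to0$: $R_n=O(1/\ln n)$ and $\err(f_n,f)\ge\epsilon_n$ for all large $n$.
\item Given an integer $L\ge1$: the doubling dimension is at most $6L+1$, and at $n=8^L/4$ we have $R_n\le3/L$ and $\err(f_n,f)\ge1/4$.
\end{enumerate}
\end{theorem}

In (a) and (b), the error of $k$-NN has the order of the whole series in (\ref{eq:main}). In particular the factor $2+d$ in (\ref{eq:poly}) has the right order. By (c), a minimax rate of $1/\ln n$, for which the series diverges, implies no rate at all for $k$-NN. By (d), the factor $D+1$ in Theorem~\ref{theo:main} has the right order too.

\section{Analysis}
We bound the error of $k$-NN above by $h_n$, and then bound $h_n$ by the heights of bumps that no regressor can learn. We use the following elementary facts, proved in the appendix.

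\begin{lemma}\label{lem:radius}
The function $h_n$ is well defined and $1$-Lipschitz, and $n^{-1/2}\le h_n\le1$. For all $x$,
$$\mu\paren{B(x,h_n(x))}\le\frac1{n\,h_n^2(x)}\le\mu\paren{\bar B(x,h_n(x))}.$$
\end{lemma}

\subsection{An inverse inequality for $k$-NN}
We begin with the upper bound.

\begin{lemma}[Error of $k$-NN]\label{lem:upper}
For all $f\in\F$ and $x\in\X$, we have $\E\abs{f_{n,k}(x)-f(x)}^2\le8h_n^2(x)$.
\end{lemma}
\begin{proof}
Given $\Xspl$, the variance is $1/k$ and the squared bias is at most $r_{k,n}^2(x)\le1/k$. So it suffices to show $\E[1/k]\le4h^2$, where $h=h_n(x)$.

Let $N$ be the number of sample points in $\bar B(x,h)$. If $N\ge1$, the integer $\min\{N,\lfloor h^{-2}\rfloor\}$ satisfies the condition defining $k$. Hence, whether or not $N\ge1$,
$$\frac1k\le\frac2{N+1}+2h^2.$$
The variable $N$ is binomial with parameters $n$ and $p$, where $np\ge h^{-2}$ by Lemma~\ref{lem:radius}. Therefore $\E[1/(N+1)]\le1/((n+1)p)\le h^2$.
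\end{proof}

The lower bounds use families of bumps, each of which is too faint to be measured with $m$ samples.

\begin{definition}
An {\bf $m$-system} is a finite, possibly empty, family $\G$ of functions $g:\X\to[0,1]$ such that
\begin{enumerate}[(S1)]
\item the sets $\{g>0\}$ are pairwise disjoint;
\item $\sum_{g\in\G}s_g\,g$ is $1$-Lipschitz for all coefficients $s_g\in[-1,1]$;
\item $\int g^2\,d\mu\le1/m$ for each $g\in\G$.
\end{enumerate}
Its {\bf height} is the function $G=\sum_{g\in\G}g$.
\end{definition}

The next lemma is a standard information-theoretic argument.

\begin{lemma}[Faint bumps]\label{lem:test}
Let $f_m$ be a regressor on $m$ samples, and let $f_0:\X\to\mathbb{R}$ be measurable.
\begin{enumerate}[(a)]
\item Suppose $\int g^2d\mu\le1/m$ and $g(x)>0$. Let the target be $f=f_0+sg$, with $s$ uniform on $[-1,1]$. Then for $0<\delta<1$,
$$\mathbb{P}\paren{\abs{f_m(x)-f(x)}\le\delta g(x)}\le1/\ln(1/\delta).$$
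\item For any $m$-system $\G$ of height $G$, we have $\norm{G}\le10.5\,\sup_{s\in[-1,1]^\G}\err\big(f_m,\,f_0+\sum_gs_gg\big)$. In particular, $\norm{G}\le10.5\,R_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P$ be the joint law of $s$ and the sample. Under a second law $P'$, let $s$ be uniform and let the sample be drawn independently of $s$ with target $f_0$. Then
$$\mathrm{KL}(P\,\|\,P')=\frac m2\,\E[s^2]\int g^2d\mu\le\frac16.$$
Given the sample, the event $E=\{\abs{f_m(x)-f_0(x)-sg(x)}\le\delta g(x)\}$ confines $s$ to an interval of length $2\delta$. So $P'(E)\le\delta$. The data processing inequality gives $1/6\ge P(E)\ln(1/\delta)-\ln2$, and $1/6+\ln2<1$.

(b) Take the $s_g$ independent and uniform, and let $f=f_0+\sum_gs_gg$. If $G(x)>0$, then $G(x)=g(x)$ for one $g\in\G$. Condition on the other coefficients and apply (a) with $\delta=e^{-2}$. This gives $\E\abs{f_m(x)-f(x)}^2\ge e^{-4}G^2(x)/2$. Integrate over $\nu$, and note that $\sqrt2e^2<10.5$. The last claim is the case $f_0=0$, by (S2).
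\end{proof}

We come to the main step. For a finite Borel measure $\omega$ on $\X$, define
$$S_m(\omega)=\sup\left\{\int G\,d\omega:\ G\text{ is the height of an $m$-system}\right\}.$$

\begin{lemma}[Bumps from facility location]\label{lem:core}
For every finite Borel measure $\omega$ and every $n\ge1$,
$$\int h_n\,d\omega\le23\sum_{j\ge1}S_{2^jn}(\omega).$$
If $\X$ has doubling dimension at most $D$, then also $\int h_n\,d\omega\le72\sum_{j=1}^{\lceil2D\rceil+2}S_{2^jn}(\omega)$.
\end{lemma}
\begin{proof}
Write $h=h_n$ and $H=\int h\,d\omega$. To each $t\in\X$ attach a ball, a cone and a price:
$$B_t=B\paren{t,h(t)/3},\qquad\phi_t(x)=\paren{h(t)/3-\rho(x,t)}_+,\qquad c(t)=\int_{B_t}h\,d\omega.$$
The cone $\phi_t$ is $1$-Lipschitz and vanishes outside $B_t$. Since $h$ is $1$-Lipschitz, we have $\phi_t\le h/3$ everywhere, and
\begin{equation}\label{eq:compare}
x\in B_t\quad\Longrightarrow\quad\tfrac34h(x)<h(t)<\tfrac32h(x).
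\end{equation}
For a finite set $T\subset\X$, let
$$V(T)=\int\max_{t\in T}\phi_t\,d\omega,\qquad c(T)=\sum_{t\in T}c(t),$$
where an empty maximum is $0$. Note that $V(T)\le\sum_{t\in T}\int\phi_t\,d\omega\le c(T)/3$.

\emph{Step 1: lowering the prices.} Fix a finite set $Z\subset\X$. For $j\ge0$, put $\theta_j=4^{-j}/3$ and
$$W_j=\max_{T\subset Z}\ \big(V(T)-\theta_j\,c(T)\big),$$
and let $T_j$ attain the maximum. We have $W_0=0$. Using $T_j$ as a candidate at level $j-1$ gives $W_{j-1}\ge W_j-3\theta_jc(T_j)$. Hence for every $J\ge1$,
\begin{equation}\label{eq:telescope}
V(Z)-\theta_J\,c(Z)\le W_J\le3\sum_{j=1}^J\theta_j\,c(T_j).
\end{equation}

\emph{Step 2: each chosen center yields a bump.} Fix $j\ge1$. For $t\in T_j$ define
$$g_t=\frac12\Big(\phi_t-\max_{u\in T_j\setminus\{t\}}\phi_u\Big)_+.$$
Removing $t$ from $T_j$ cannot increase the objective, so
\begin{equation}\label{eq:worth}
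2\int g_t\,d\omega=V(T_j)-V(T_j\setminus\{t\})\ge\theta_j\,c(t).
\end{equation}
Each $g_t$ is $1$-Lipschitz with values in $[0,1]$. It is positive only where $\phi_t$ is the unique largest cone, so (S1) holds. To check (S2), fix $x,y\in\X$. If at most one of the bumps is nonzero on $\{x,y\}$, the Lipschitz bound for that bump suffices. Otherwise $g_t(x)>0$ and $g_u(y)>0$ for some $t\ne u$, and
$$\abs{s_tg_t(x)-s_ug_u(y)}\le\frac{\phi_t(x)-\phi_u(x)}2+\frac{\phi_u(y)-\phi_t(y)}2\le\rho(x,y).$$

\emph{Step 3: most bumps are faint.} Suppose $x\in B_t$. By (\ref{eq:compare}), we have $B_t\subset B(x,h(x))$ and $g_t\le h(t)/6\le h(x)/4$. By (S1) and Lemma~\ref{lem:radius}, every $x\in\X$ therefore satisfies
$$\sum_{t\in T_j:\ x\in B_t}\ \int g_t^2\,d\mu\le\frac{h^2(x)}{16}\,\mu\paren{B(x,h(x))}\le\frac1{16n}.$$
Multiply by $h(x)$ and integrate over $\omega$ to get
$$\sum_{t\in T_j}c(t)\int g_t^2\,d\mu\le\frac H{16n}.$$
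So the centers with $\int g_t^2d\mu>1/(2^jn)$ have total price at most $2^jH/16$. The bumps of the other centers form a $2^jn$-system. Applying (\ref{eq:worth}) to those centers, we obtain
\begin{equation}\label{eq:level}
\theta_j\,c(T_j)\le2S_{2^jn}(\omega)+\frac{2^{-j}H}{48}.
\end{equation}

\emph{Step 4: summing the levels.} By (\ref{eq:telescope}) and (\ref{eq:level}), for every finite $Z$ and every $J$,
\begin{equation}\label{eq:star}
V(Z)-\frac{4^{-J}}3\,c(Z)\le\frac H{16}+6\sum_{j=1}^JS_{2^jn}(\omega).
\end{equation}
First let $J\to\infty$ with $Z$ fixed. Then let $Z$ increase to a countable dense subset of $\X$. Since $\phi_x(x)=h(x)/3$ and $\phi_t(x)$ is continuous in $t$, the envelope $\max_{t\in Z}\phi_t$ increases pointwise to $h/3$. So $V(Z)\to H/3$. This leaves $\frac{13}{48}H\le6\sum_jS_{2^jn}(\omega)$, which proves the first claim.

For the second claim, let $Z$ be a maximal set in which $\rho(t,u)\ge\min\{h(t),h(u)\}/8$ for all $t\ne u$. It is finite, because $\X$ is now totally bounded and $h\ge n^{-1/2}$. Every $x$ has some $t\in Z$ with $\rho(x,t)<h(x)/8$, and then
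$$\phi_t(x)\ge h(x)/3-\tfrac43\rho(x,t)\ge h(x)/6.$$
Thus $V(Z)\ge H/6$. By (\ref{eq:compare}), the points $t\in Z$ with $x\in B_t$ lie in $B(x,h(x)/2)$ and are more than $3h(x)/32$ apart. That ball is covered by $16^D$ balls of radius $h(x)/32$, each holding at most one such point. Thus $c(Z)\le16^DH$. With $J=\lceil2D\rceil+2$, inequality (\ref{eq:star}) becomes $H/12\le6\sum_{j\le J}S_{2^jn}(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The first inequality holds by definition, and the second follows from Lemma~\ref{lem:upper}. For the third, take $d\omega=h_n\,d\nu$. Then $\int h_n\,d\omega=\norm{h_n}^2$. By Cauchy--Schwarz and Lemma~\ref{lem:test}(b),
$$S_m(\omega)\le10.5\,\norm{h_n}R_m.$$
Lemma~\ref{lem:core} now gives $\norm{h_n}\le250\sum_{j\ge1}R_{2^jn}$. In the doubling case it gives $\norm{h_n}\le756\,(2D+3)R_n$, since $R_m$ is nonincreasing.
\end{proof}

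Corollary~\ref{cor:rates} follows by summing a geometric series and applying Baire's theorem. The details are in the appendix.

\subsection{Minimax rates for an arbitrary marginal}
When $\nu=\mu$, the quantity $\norm{h_n}^2$ is a penalized clustering cost. The following is a version for measures of a result of \cite{MP,BCIS}, and is proved in the appendix.

\begin{lemma}\label{lem:quant}
Let $\nu=\mu$ and $F_n=\min_{m\ge1}(q_m^2+m/n)$. Then $\frac14\norm{h_n}^2\le F_n\le12\norm{h_n}^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:global}]
Put $\beta=2/(2+d)$, so that $\beta/(1-\beta)=2/d$. By Corollary~\ref{cor:rates} and Lemma~\ref{lem:quant}, we may replace $R_n^2$ by $F_n$ in both equivalences.

If $q_m^2=O(m^{-2/d})$, then taking $m=\lceil n^{1-\beta}\rceil$ gives $F_n=O(n^{-\beta})$. Conversely, suppose $F_n\le An^{-\beta}$. Given a large $m$, let $n=\lfloor(m/A)^{1/(1-\beta)}\rfloor$. The minimizer $m'$ in $F_n$ satisfies $m'\le nF_n\le m$. Hence $q_m^2\le q_{m'}^2\le An^{-\beta}=O(m^{-2/d})$.

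We turn to the lower bounds. If $q_m^2\ge cm^{-2/d}$, then $F_n\ge\min\{c,1\}n^{-\beta}$, as we see by treating $m\le n^{1-\beta}$ and $m>n^{1-\beta}$ separately. Conversely, if $F_n\ge cn^{-\beta}$, take $n=\lceil(2m/c)^{1/(1-\beta)}\rceil$. Then $q_m^2\ge F_n-m/n\ge cn^{-\beta}/2=\Omega(m^{-2/d})$.

Finally, $R_n=O(n^{-a})$ is impossible for $a>1/2$, by Corollary~\ref{cor:rates} and the bound $h_n\ge n^{-1/2}$. The formula for the exponent follows.
\end{proof}

\subsection{Optimal local rates at almost every $x$}
Lemma~\ref{lem:core} provides bumps that are tall on average. Because it holds for every $\omega$, we can use it to reach most individual points with few systems. Given $n$, say that a $2^jn$-system of height $G$ \emph{covers} $x$ (at level $j$) if $G(x)\ge h_n(x)/(92j^2)$.

\begin{lemma}[Covering]\label{lem:cover}
Let $n,l\ge1$ be integers. We can choose, for each $j\ge1$, a list of $l^2j^2$ many $2^jn$-systems, so that the set of points covered by none of them has $\nu$-mass at most $368/l^2$.
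\end{lemma}
\begin{proof}
Any $m$-system with $m\ge n$ has $G\le2h_n$. Indeed, if $g(x)>2h_n(x)$, then $g>h_n(x)$ on $\bar B(x,h_n(x))$. By Lemma~\ref{lem:radius} this gives $\int g^2d\mu>1/n$, contrary to (S3).

Let $A$ be a Borel set with $\nu(A)>0$. Apply Lemma~\ref{lem:core} to $d\omega=\mathbf 1_A\,h_n^{-1}d\nu$. Since $\sum_jj^{-2}<2$, there are a level $j$ and a $2^jn$-system with
$$\frac{\nu(A)}{46j^2}\le\int_A\frac G{h_n}\,d\nu\le\frac{\nu(A)}{92j^2}+2\nu(A'),$$
where $A'$ is the part of $A$ that the system covers. Thus
\begin{equation}\label{eq:fraction}
\nu(A')\ge\nu(A)/(184j^2).
\end{equation}

Now choose the systems greedily, going through the levels $j=1,2,\dots$ in order. At each of the $l^2j^2$ steps of level $j$, pick a $2^jn$-system whose newly covered mass is at least half the supremum over all such systems. Let $A$ be the set of points never covered. If $\nu(A)>0$, take the level $j$ and the system given by (\ref{eq:fraction}). That system was available at every step of level $j$, so each of those steps newly covered mass at least $\nu(A)/(368j^2)$. The total mass is $1$, so $l^2\nu(A)\le368$.
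\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:local}]
(a) We may assume $a>0$. Since $d(x)<1/a-2$, we have $\mu(B(x,r))>r^{1/a-2}$ for all small $r$. Taking $r=n^{-a}$ shows that $h_n(x)<n^{-a}$ for large $n$. Apply Lemma~\ref{lem:upper}.

(b) For each $l\ge1$, apply Lemma~\ref{lem:cover} with $n=2^l$, and call the resulting lists $\mathcal L_{l,j}$. Define
$$f=\sum_{l,j\ge1}\frac1{4l^4j^4}\sum_{\G\in\mathcal L_{l,j}}\ \sum_{g\in\G}s_g\,g,$$
where every term has its own independent coefficient, uniform on $[-1,1]$. The series converges uniformly. Its Lipschitz constant is at most $\sum_{l,j}1/(4l^2j^2)<1$, so $f\in\F$.

By the Borel--Cantelli lemma, $\nu$-almost every $x$ is covered for all large $l$. Fix such an $x$, and fix $b>1/(2+d(x))$. There are arbitrarily small $r$ with $\mu(B(x,r))\le r^{1/b-2}$. For such an $r$, choose $l$ with $2^l\le r^{-1/b}<2^{l+1}$. Then $2^lr^2\mu(B(x,r))\le1$, so
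$$h_{2^l}(x)\ge r>2^{-(l+1)b}.$$
This holds for infinitely many $l$. For each large such $l$, let $j$ be a level at which $x$ is covered, and put $m=2^{l+j}$. The series for $f$ then contains a term $s\tilde g$ with
$$\int\tilde g^2d\mu\le\frac1m,\qquad\tilde g(x)\ge\frac{h_{2^l}(x)}{368\,l^4j^6}\ge\frac{m^{-b}}{368(\log_2m)^{10}}.$$
Condition on all other coefficients, and apply Lemma~\ref{lem:test}(a) with $\delta=1/\log_2m$. Writing $\eta_m=m^{-b}/(368(\log_2m)^{11})$, we find that
$$\mathbb{P}\paren{\abs{f_m(x)-f(x)}\le\eta_m}\to0$$
along an infinite sequence of sample sizes $m$. By Fatou's lemma, the same probability conditional on $f$ has limit inferior $0$ almost surely. So almost surely $e_x(f_m,f)\ge\eta_m/2$ for infinitely many $m$, and $\limsup_mm^ae_x(f_m,f)=\infty$ for all $a>b$. Let $b$ decrease to $1/(2+d(x))$ along a sequence. Finally, Fubini's theorem exchanges the quantifiers on $x$ and $f$.
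\end{proof}

\subsection{Sharpness for distance-based regressors}
The spaces of Theorem~\ref{theo:sharp} are built from pairs of expander graphs, with distances truncated at $1$. A Lipschitz function is nearly constant on each graph, so a regressor that knows which graph contains the query does well. But until the sample is large, a typical query is at distance exactly $1$ from every sample point. Its distances then do not reveal which graph it lies in. The construction is carried out in the appendix.

\section{Final remark}
Our arguments use only the metric, and so they apply to smoothness of order at most one. For smoother functions on a Hilbert space, local averaging is no longer the natural estimate, and the bumps of Lemma~\ref{lem:core} are not smooth enough. We do not know whether a local polynomial method satisfies an inequality like (\ref{eq:main}) with a constant free of the ambient dimension.

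\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:radius}}
The map $r\mapsto nr^2\mu(B(x,r))$ is nondecreasing and left-continuous, and it is at most $1$ at $r=n^{-1/2}$. So the maximum defining $h=h_n(x)$ exists and is at least $n^{-1/2}$. The bound for the open ball is part of the definition.

If $h<1$, then $nr^2\mu(B(x,r))>1$ for all $r\in(h,1]$, and letting $r$ decrease to $h$ gives the bound for the closed ball. If $h=1$, the closed ball is $\X$ and the bound is trivial.

Finally, suppose $r=h_n(x)-\rho(x,y)>0$. Then $B(y,r)\subset B(x,h_n(x))$, so $nr^2\mu(B(y,r))\le1$ and $h_n(y)\ge r$. Hence $h_n$ is $1$-Lipschitz. \qed

\section{Proof of Corollary \ref{cor:rates}}
By Theorem~\ref{theo:main}, (iv) implies (iii), (iii) implies (ii), and (ii) implies (iv). Also (iii) implies (i).

Assume (i). The set $\F$ is complete under the norm $\sup\abs f+\mathrm{Lip}(f)$. It is the union over integers $M$ of the sets
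$$\F_M=\{f\in\F:\ \err(f_n,f)\le Mn^{-a}\text{ for all }n\ge M\}.$$
Write $\err(f_n,f)^2$ as an integral involving the Gaussian density of the labels. The integrand is nonnegative and continuous in $f$, so $\F_M$ is closed by Fatou's lemma. By Baire's theorem, some $\F_M$ contains a relative neighborhood of some $f_*\in\F$.

The functions $\sum_gs_gg$ arising from systems lie in $\F$ and have norm at most $2$. So there is $\epsilon\in(0,1)$ such that $\F_M$ contains all the functions $(1-\epsilon)f_*+\epsilon\sum_gs_gg$. If $\G$ is an $m$-system, so is $\{\epsilon g:g\in\G\}$. Lemma~\ref{lem:test}(b) therefore gives $\epsilon\norm G\le10.5\,Mm^{-a}$ for every $m$-system with $m\ge M$. Applying Lemma~\ref{lem:core} with $d\omega=h_n\,d\nu$ and Cauchy--Schwarz yields (iv).

Now consider the statements with $\Theta$. If $R_n$ or $\RNN_n$ is $\Theta(n^{-a})$, then so is $\norm{h_n}$, by the above and $R_n\le\RNN_n\le3\norm{h_n}$. Conversely, suppose $cn^{-a}\le\norm{h_n}\le An^{-a}$. Then $R_m\le3Am^{-a}$, and for every $J$ Theorem~\ref{theo:main} gives
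$$cn^{-a}\le250\,JR_n+750\,An^{-a}\sum_{j>J}2^{-ja}.$$
A large enough constant $J$ shows that $R_n=\Omega(n^{-a})$, and hence $\RNN_n=\Omega(n^{-a})$. \qed

\section{Proof of Lemma \ref{lem:quant}}
Write $h=h_n$, and let $T$ be finite and nonempty. If $\rho(x,T)\ge h(x)/2$, then $h^2(x)\le4\rho(x,T)^2$. Otherwise some $t\in T$ has $\rho(x,t)<h(x)/2$. In that case $h(t)>h(x)/2$, and so $x\in B(t,h(t))$. Hence, by Lemma~\ref{lem:radius},
$$\norm h^2\le4\int\rho(x,T)^2d\mu+4\sum_{t\in T}h^2(t)\,\mu(B(t,h(t)))\le4\int\rho(x,T)^2d\mu+\frac{4\abs T}n.$$
This proves the first inequality.

For the second, start from $T=\emptyset$, with $\rho(x,\emptyset)=\infty$. As long as the set $A=\{x:\rho(x,T)>3h(x)\}$ is nonempty, add to $T$ a point $t\in A$ with $h(t)<\frac32\inf_Ah$.

We claim that $h\ge\frac23h(t)$ on $\bar B(t,h(t))$. A point $y$ of this ball with $h(y)<\frac23h(t)$ would lie outside $A$ when $t$ is chosen. At that time we would have $\rho(t,T)\le h(t)+3h(y)<3h(t)$, contradicting $t\in A$. The claim and Lemma~\ref{lem:radius} give
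$$\int_{\bar B(t,h(t))}h^2\,d\mu\ge\frac4{9n}.$$
These balls are disjoint. Indeed, if $t'$ is chosen after $t$, then $h(t)<\frac32h(t')$, and so $\rho(t,t')>3h(t')>h(t)+h(t')$. The process therefore stops with $\abs T\le\frac94n\norm h^2$. At that point $\rho(x,T)\le3h(x)$ for all $x$. Thus $F_n\le(9+\frac94)\norm h^2$. \qed

\section{Proof of Theorem \ref{theo:sharp}}
We use the Margulis--Gabber--Galil expanders \cite[Theorem 8.2]{HLW}: for every perfect square $N\ge4$, there is an $8$-regular multigraph on $N$ vertices whose adjacency matrix has second largest eigenvalue at most $5\sqrt2$. Suppose a function on the vertices changes by at most $\eta$ along each edge. By the spectral gap, its variance under the uniform measure is at most $\eta^2/(2(1-5\sqrt2/8))\le5\eta^2$.

\paragraph{The space.}
Take finitely or countably many triples $(w_i,N_i,L_i)$, $i\ge1$. Here the $w_i>0$ sum to $1$, each $N_i\ge4$ is a perfect square, and each $L_i\ge1$ is an integer. Let $\X_i^+$ and $\X_i^-$ be two copies of the expander on $N_i$ vertices, each carrying uniform mass $w_i/2$. Let $\X$ be the disjoint union of all copies. Inside a copy, $\rho$ is the graph distance divided by $L_i$ and truncated at $1$. Points in different copies are at distance $1$. The function $f$ equal to $\pm1/2$ on $\X_i^\pm$ belongs to $\F$.

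\paragraph{Distance-based regressors.}
Call $i$ \emph{unresolved} if $4nw_i8^{L_i}\le N_i$. For such an $i$, Markov's inequality shows that, with probability at least $1/2$, at most $N_i8^{-L_i}/2$ sample points fall in $\X_i^+\cup\X_i^-$. Each of them is at distance less than $1$ from at most $8^{L_i}$ points. On this event, at least half of each of the two copies is at distance $1$ from the entire sample.

A distance-based regressor predicts one common value $v$ at all such points. Its squared error on the pair is then at least $\frac{w_i}4((v-\frac12)^2+(v+\frac12)^2)\ge w_i/8$. Hence
\begin{equation}\label{eq:blind}
\err(f_n,f)^2\ge\frac1{16}\sum_{i\text{ unresolved}}w_i.
\end{equation}

\paragraph{A better regressor.}
Fix an integer $I\ge0$, and partition $\X$ as follows. For $i\le I$, each point of $\X_i^\pm$ is a cell. For $i>I$, each of $\X_i^+$ and $\X_i^-$ is a cell. Predict by the average label in the cell of the query, or by $Y_1$ if that cell is empty.

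Consider any target in $\F$ and a cell of mass $p$. Condition on the cells of the sample points, and suppose $M$ of them lie in this cell. The prediction estimates the mean of the target over the cell with mean squared error at most $2/M$ if $M\ge1$, and at most $2$ if $M=0$. Both bounds are at most $4/(M+1)$. After weighting by $p$ and taking expectations, the cell contributes at most $4\min\{p,1/n\}$. To this we add $p$ times the variance of the target over the cell. That variance is $0$ for a single point and at most $5/L_i^2$ for $\X_i^\pm$. Therefore
\begin{equation}\label{eq:informed}
R_n^2\le\frac8n\sum_{i\le I}N_i+5\sum_{i>I}\frac{w_i}{L_i^2}+8\sum_i\min\{w_i,1/n\}.
\end{equation}
In cases (a)--(c) the weights are geometric, so the last sum is $O((\ln n)/n)$.

\paragraph{Case (a).}
Take $w_i=2^{-i}$, $N_i=2^{id/2}$ and $L_i=d$. Then $i$ is unresolved exactly when $2^{-i}\le y$, where $y=(4\cdot8^dn)^{-2/(2+d)}<1$. The weights of these indices sum to at least $y\ge n^{-2/(2+d)}/64$. So (\ref{eq:blind}) gives the lower bound.

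For $n\ge d^2$, let $I$ be the largest integer with $2^{I(2+d)/2}\le n/d^2$. The first two terms of (\ref{eq:informed}) total at most $21\cdot2^{-I}/d^2$. Moreover
$$2^{-I}\le2(d^2/n)^{2/(2+d)}\le6n^{-2/(2+d)}.$$
Hence $R_n^2\le126\,d^{-2}n^{-2/(2+d)}+O((\ln n)/n)$, which gives the upper bound.

\paragraph{Cases (b) and (c).}
In both cases let $L_i$ be strictly increasing and $N_i=64^{L_i}$. Every $i$ with $8^{L_i}\ge4n$ is then unresolved. In (\ref{eq:informed}), let $I$ be the last index with $N_I\le\sqrt n$. The first term is then $O(n^{-1/2})$, and $L_{I+1}=\Omega(\ln n)$.

For (b), take $L_i=2^i$ and $w_i$ proportional to $L_i^{-2b}$. The second term of (\ref{eq:informed}) is $O(L_{I+1}^{-2-2b})$, which gives the upper bound. The first $i$ with $8^{L_i}\ge4n$ has $L_i=O(\ln n)$, so (\ref{eq:blind}) gives $\err(f_n,f)^2=\Omega((\ln n)^{-2b})$.

For (c), take $w_i=2^{-i}$, and let $L_i$ grow so fast that $\epsilon_n^2\le2^{-i-5}$ whenever $4n>8^{L_i}$. The second term of (\ref{eq:informed}) is at most $5/L_{I+1}^2$, so $R_n=O(1/\ln n)$. For large $n$, let $i$ be the last index with $8^{L_i}<4n$. Then $i+1$ is unresolved, and (\ref{eq:blind}) gives $\err(f_n,f)^2\ge2^{-i-5}\ge\epsilon_n^2$.

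\paragraph{Case (d).}
Use the single triple $(1,64^L,L)$. The space has $2^{6L+1}$ points, so its doubling dimension is at most $6L+1$. At $n=8^L/4$ the only index is unresolved, so $\err(f_n,f)\ge1/4$. Taking $I=0$ in (\ref{eq:informed}) gives $R_n^2\le5/L^2+32\cdot8^{-L}\le9/L^2$. \qed

\end{document}
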